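# Principal Oriented Points and Curves without Uniqueness of the Principal Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal oriented point is the conditional mean on a hyperplane that has least conditional total variance among all hyperplanes through that point. The existence theorems of Delicado (1998) for these points, and for curves made of them, assume that the associated minimization is single-valued.

We prove, with no such assumption, that principal oriented points exist for every log-concave density. They also exist for every density that is positive and continuous on an open convex set, vanishes outside it, and satisfies a radial tail condition. In both classes, if the infimum of the conditional total variance is not attained, there is a principal oriented point at every level just above it. When the conditional moments and halfspace probabilities are also analytic, these points can be chosen to form $C^1$ curves. In particular, every bounded random vector plus independent spherical normal noise has a principal curve of oriented points.

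For positive densities on open convex sets with continuous sectional moments and unique principal directions, we obtain a connected set of principal oriented points that crosses the whole distribution. We also construct a smooth density with no principal oriented point, and a counterexample to the 1998 local existence theorem for curves.

**Key Words:** Fixed points; floating bodies; halfspace depth; log-concave distributions; principal curves.

## 1 Introduction

Let $X$ be a random vector in $\mathbb R^p$, $p\ge2$, with density $f$. Among the hyperplanes through a point $x$, single out those on which the conditional distribution of $X$ has least total variance. If $x$ is the conditional mean on one of them, it is a *principal oriented point* (POP). A curve made of such points is a *principal curve of oriented points* (PCOP). Delicado (1998, 2001) introduced these notions as a nonlinear version of the first principal component. We refer to his statements by their numbers in the 1998 paper.

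His Theorem 1 gives a POP when the conditional mean correspondence is single-valued and preserves a compact set. His Remark 1 explains that single-valuedness is imposed because Kakutani's theorem does not apply. His Theorem 2 asserts that, if every point has a unique principal direction, then a short PCOP passes through each POP. This hypothesis is restrictive: we shall see that it fails for every bounded, non-collinear signal observed with spherical normal noise.

The objective of this paper is an existence theory that does not need uniqueness. We first remove single-valuedness from the fixed point theorem (Theorem 1). Our main result, Theorem 2, removes the invariant set as well, for log-concave densities and for densities with convex support and regular tails. It also gives conditions for a one-parameter family of POPs and for $C^1$ PCOPs. Under uniqueness and convex support we prove a global continuation theorem (Theorem 3). The local assertion of 1998 turns out to be false as stated (Theorem 4), and we do not use it.

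Some related work helps to place these results. Principal curves originate with Hastie and Stuetzle (1989). Kégl, Krzyżak, Linder, and Zeger (2000) and Delattre and Fischer (2020) study a length-constrained least squares version, for which existence is known but which is a different object. Delicado and Huerta (2003) treat bandwidth choice and computation for PCOPs. We know of no existence theorem for POPs later than Delicado's.

Our main tool is a link with the halfspace depth of Tukey (1975) and the floating bodies of Dupin. Nagy, Schütt, and Werner (2019) survey both subjects. Meyer and Reisner (1991) proved that centrally symmetric convex bodies have floating bodies, and Bobkov (2010) treated symmetric convex measures. We need a statement of that kind without symmetry, but only for hyperplanes of nearly least variance. We also use the convex bodies of Ball (1988) and the continuation theorem of Browder (1960). The proof of Theorem 1 is a descent argument of the type familiar from Zangwill (1969).

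Section 2 contains the definitions and the existence theorems. Section 3 applies them to data sets, Section 4 presents the counterexamples, and Section 5 discusses what remains open. Proofs are collected in the Appendix.

## 2 Distributional principal curves

### 2.1 Main definitions

Except in Theorem 1, we work under the following condition.

**(C)** The density $f$ is positive and continuous on an open convex set $\Omega$ and vanishes outside it. For every polynomial $Q$ of degree at most two, $\int_H Qf$ is finite and continuous on the space $\mathcal H$ of hyperplanes $H$ that meet $\Omega$.

By dominated convergence, the second sentence follows from the first if $f(y)\le C(1+|y|)^{-q}$ for some $q>p+1$.

For $H\in\mathcal H$, let $\mu(H)\in H\cap\Omega$ and $\phi(H)>0$ be the mean and the total variance (the trace of the covariance matrix) of the distribution on $H$ with density proportional to $f$. Let $H(x,b)$ be the hyperplane through $x$ with unit normal $b$, and write $\mu(x,b)$ and $\phi(x,b)$ for its mean and total variance. Put

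$$\phi^*(x)=\min_b\phi(x,b),\qquad b^*(x)=\arg\min_b\phi(x,b),\qquad \mu^*(x)=\{\mu(x,b):b\in b^*(x)\}.$$

The elements of $b^*(x)$, taken up to sign, are the *principal directions* of $x$.

**Definition 1 (Delicado 1998).** The set of POPs is $\Gamma(X)=\{x:x\in\mu^*(x)\}$. A PCOP is a continuous curve in $\Gamma(X)$, parameterized by arc length on a nondegenerate interval.

We also need

$$\phi_0=\inf_{H\in\mathcal H}\phi(H),\qquad G(b,t)=P(b\cdot X>t).$$

Let $d(H)$ be the smaller of the probabilities of the two sides of $H$. The *halfspace depth* of $x$ is $D(x)=\min_{H\ni x}d(H)$.

**Definition 2.** Regard $G,\mu,\phi$ as functions of the pairs $(b,t)$ for which $\{y:b\cdot y=t\}\in\mathcal H$. The distribution has *analytic sections* if these three functions are real analytic. It has *definable sections* if they are definable in one o-minimal expansion of the real field, for instance if they are semialgebraic.

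### 2.2 Existence of POPs and PCOPs

For nonconvex supports, Delicado conditions on $H_c(x,b)$, the component of $H(x,b)\cap\operatorname{Supp}(X)$ that contains $x$. Our first theorem allows any support and either convention. With $H_c$, it assumes that $\mu(x,b)\in H_c(x,b)$. This is automatic when $p=2$ or when the support is convex.

**Theorem 1.** *With the convention just described, let $K$ be a nonempty compact set such that $\mu$ and $\phi$ are defined and continuous on $K\times S^{p-1}$, and $\mu^*(x)\subseteq K$ for all $x\in K$. Then $K$ contains a POP. Moreover, if $x_0\in K$ and $x_{k+1}\in\mu^*(x_k)$, every limit point of $(x_k)$ is a POP.*

Thus $\mu^*$ need not be single-valued or convex-valued, and $K$ need not be convex. To dispense with $K$, we consider two classes of densities.

**(L)** The density $f$ is log-concave. We take the version that vanishes outside the interior $\Omega$ of the support.

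**(T)** The density $f$ is positive and continuous on an open convex set $\Omega$ and vanishes outside it. For some choice of origin, there are a compact convex neighborhood $L\subset\Omega$ of $0$ and a number $q>p+1$ such that, for each unit vector $u$, the function $r^qf(ru)$ is nonincreasing on $\{r>0:ru\notin L\}$.

Each of these implies (C). Condition (T) covers, for example, finite mixtures of nondegenerate normal distributions and of multivariate $t$ distributions with more than one degree of freedom.

**Theorem 2.** *Assume (L) or (T).*

**(a)** *$\Gamma(X)$ is nonempty. Under (T), every sequence with $x_0\in\Omega$ and $x_{k+1}\in\mu^*(x_k)$ stays in a compact subset of $\Omega$, and its distance to $\Gamma(X)$ tends to zero.*

**(b)** *Suppose that the infimum $\phi_0$ is not attained. Then there is $\tau_1>\phi_0$ such that, for every $\tau\in(\phi_0,\tau_1)$, there is a POP $x_\tau$ with $\phi^*(x_\tau)=\tau$. It can be taken to maximize $D$ over $\{\phi^*\le\tau\}$. As $\tau\downarrow\phi_0$, it leaves every compact subset of $\Omega$.*

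**(c)** *In the situation of (b), suppose that the sections are analytic, and let $J\subset(\phi_0,\tau_1)$ be a compact interval. Then the points $x_\tau$, $\tau\in J$, can be chosen so that, with finitely many exceptions, they form finitely many $C^1$ PCOPs. If the sections are instead definable, the points $x_\tau$ for all $\tau$ near $\phi_0$ can be chosen to form a single $C^1$ PCOP.*

**Corollary 1.** *A log-concave density whose support contains no line has, for every sufficiently small $\tau>0$, a POP with $\phi^*=\tau$. This includes the uniform distribution on any convex body. The uniform distribution on a convex polytope has a $C^1$ PCOP.*

The hypothesis on $\phi_0$ in (b) cannot be omitted.

**Example 1.** Let $f(y)\propto e^{-|y|}$, which satisfies both (L) and (T). On a hyperplane at distance $t$ from the origin, the conditional density is proportional to $\exp(-\sqrt{t^2+|w|^2})$, $w\in\mathbb R^{p-1}$. For $t>0$ its ratio to $e^{-|w|}$ is strictly increasing in $|w|$, so its total variance exceeds that for $t=0$. Hence every principal hyperplane contains the origin and has mean $0$. Therefore $\Gamma(X)=\{0\}$ and there is no PCOP. □

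Now suppose that every point of $\Omega$ has exactly one principal direction. Then $b^*$ is a continuous map into projective space, because its graph is closed. Since $\Omega$ is convex, it lifts to a continuous unit vector field $b(x)$. The number

$$U(x)=P\big(b(x)\cdot(X-x)>0\big)\in(0,1)$$

is the probability lying beyond the principal hyperplane of $x$.

**Theorem 3.** *Assume (C), and that every point of $\Omega$ has exactly one principal direction. Then $\Gamma(X)$ contains a connected set on which $U$ takes every value in $(0,1)$. If the sections are analytic, there is a single PCOP along which $U$ takes every value in $(0,1)$.*

No tail condition, invariant set or initial POP is assumed here.

### 2.3 PCOPs of a signal observed with noise

A standard model for nonlinear data adds normal noise to a random point of a bounded curve. The next result covers this model for any curve and any noise level.

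**Corollary 2.** *Let $X=Y+\sigma Z$, where $Y$ is bounded, $Z\sim N_p(0,I)$ is independent of $Y$, and $\sigma>0$. Then (T) holds and $X$ has a $C^1$ PCOP. If $Y$ takes finitely many values, $X$ has an unbounded $C^1$ PCOP. Unless $Y$ is concentrated on a line, some point has more than one principal direction.*

## 3 Principal curves for data sets

For data $X_1,\dots,X_n$, Delicado (1998, Section 3) projects the observations on $H(x,b)$ and gives them kernel weights depending on $b\cdot(X_i-x)/h$. Their weighted mean $\tilde\mu$ and weighted total variance $\tilde\phi$ replace $\mu$ and $\phi$. His Algorithm 1 iterates $\tilde\mu^*$, and he leaves its convergence open.

Take the normal kernel and omit the clustering step. Let $Y$ have the empirical distribution of the data. By formula (3) in the Appendix, the distribution of $Y+hZ$ has $\mu=\tilde\mu$ and $\phi=\tilde\phi+(p-1)h^2$. Theorem 2 and Corollary 2 therefore give the following.

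**Corollary 3.** *With the normal kernel and no clustering step, for every data set and every $h>0$, the set of sample POPs contains an unbounded $C^1$ curve. From every starting point, and however ties are broken, the iterates of Algorithm 1 are bounded and their distance to that set tends to zero.*

## 4 Two counterexamples

Theorem 3 does not say that every POP lies on a curve. That statement is false.

**Theorem 4.** *There is a $C^\infty$ density on $\mathbb R^2$, satisfying (C), with support $\mathbb R\times[-1,1]$ and finite moments of all orders, such that every point of the support has exactly one principal direction and some interior POP is an isolated point of $\Gamma(X)$.*

As in the original definition, only lines with positive integral compete at a boundary point. This density satisfies the hypotheses of Theorem 2 of Delicado (1998), but not its conclusion. The gap is in Lemma 2 of that paper, whose proof takes $b^*$ to be constant along a principal hyperplane.

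The second example shows that (L) or (T) cannot be weakened to (C) in our Theorem 2, and that uniqueness cannot be dropped from Theorem 3.

**Theorem 5.** *There is a positive $C^\infty$ density on $\mathbb R^2$, satisfying (C) and with finite second moments, that has no POP.*

## 5 Discussion

Ties between principal directions do not by themselves prevent the existence of POPs. The iteration of $\mu^*$ never increases $\phi^*$, so under (C) it can fail to produce a POP only by escaping to infinity or to the boundary. Theorem 2 controls this escape by means of halfspace depth.

The results have limits. Theorems 2 and 3 need convex support. They give curves only for analytic or definable sections; otherwise they give a one-parameter family and a connected set, respectively. The curves of Theorem 2 may lie in the outer part of the distribution, and we do not claim that they recover a generating curve. We prove that the iteration approaches $\Gamma(X)$, not that it converges to a single point.

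## Appendix: Proofs

Under (C), the functions $G$, $d$, $D$ and $\phi^*$ are continuous, and $G(b,\cdot)$ is strictly decreasing wherever its value lies in $(0,1)$. For $0<\delta\le1/2$, the set $\mathcal H_\delta=\{H:d(H)\ge\delta\}$ is compact. The depth is positive on $\Omega$, and $\{D\ge\delta\}$ is a compact subset of $\Omega$.

Call $H\in\mathcal H$ a *Dupin hyperplane* if $D(\mu(H))=d(H)$. This means that every hyperplane $H'$ through $\mu(H)$ has $d(H')\ge d(H)$.

We use the following published results.

**(F1)** A log-concave density is bounded by $Ce^{-a|y|}$ for some $C,a>0$, and its marginals are log-concave. If $g$ is a log-concave density on $\mathbb R^2$ with $g(0)>0$, the star-shaped set with radial function $\rho(u)=(2\int_0^\infty r\,g(ru)\,dr)^{1/2}$ is convex (Ball 1988). See Brazitikos, Giannopoulos, Valettas, and Vritsiou (2014, Chapter 2), where $g$ is not assumed even.

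**(F2)** In an o-minimal expansion of the real field, a definable family of nonempty sets has a definable selection. A definable real function of one variable is $C^1$ and monotone on each of finitely many open intervals, which cover its domain up to finitely many points. Two points in the same component of a definable set are joined in it by a definable path (van den Dries 1998). The structure $\mathbb R_{\rm an}$ generated by restricted analytic functions is o-minimal (van den Dries 1986). So is the structure generated by the exponential and the normal distribution function, since both are Pfaffian (Wilkie 1999).

**(F3)** Let $J$ be a compact interval, $C\subset\mathbb R^p$ a nonempty compact convex set, and $T:J\times C\to C$ continuous. Then $\{(u,x):T(u,x)=x\}$ has a component whose projection on $J$ is onto (Browder 1960).

**Proof of Theorem 1.** Choose $b_k\in b^*(x_k)$ with $x_{k+1}=\mu(x_k,b_k)$. The pairs $(x_k,b_k)$ and $(x_{k+1},b_k)$ define the same conditional distribution. Hence

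$$\mu(x_{k+1},b_k)=x_{k+1},\qquad \phi^*(x_{k+1})\le\phi(x_{k+1},b_k)=\phi^*(x_k).$$

So $\phi^*(x_k)$ decreases to a limit $\tau$. Limit points of $(x_k)$ exist by compactness. If $x$ is one, then $(x_{k+1},b_k)\to(x,b)$ along a subsequence, for some $b$. Continuity gives $\mu(x,b)=x$ and $\phi(x,b)=\tau=\phi^*(x)$. Thus $x$ is a POP. □

Theorem 2 rests on two lemmas.

**Lemma 1.** *Under (T), let $\delta_0=\min_LD>0$. Every $H\in\mathcal H$ with $d(H)<\delta_0$ is a Dupin hyperplane.*

**Proof.** Suppose that $H'$ contains $\mu(H)$ and $d(H')<d(H)$. Neither hyperplane meets $L$. The side containing $L$ has probability at least $\delta_0$, so the lighter side is the other one. Write $H=\{a\cdot y=1\}$ and $H'=\{a'\cdot y=1\}$.

For a unit vector $u$, put $k_u(s)=s^{-p-1}f(u/s)$ for $s>0$ and $k_u(s)=0$ for $s\le0$. Polar coordinates and the substitution $s=1/r$ give

$$d(H)=\int_{S^{p-1}}\int_{-\infty}^{a\cdot u}k_u(s)\,ds\,du,$$

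and likewise for $H'$. Let $r_L$ be the radial function of $L$. By (T), $k_u$ is nondecreasing on $(-\infty,1/r_L(u))$. This interval contains both $a\cdot u$ and $a'\cdot u$. Therefore

$$d(H')-d(H)\ge\int_{S^{p-1}}k_u(a\cdot u)\,(a'-a)\cdot u\,du=\frac1{|a|}\int_H(a'-a)\cdot y\,f(y)\,dy.$$

The equality uses the central projection $y=u/(a\cdot u)$, under which the area element of $H$ is $|a||y|^p\,du$. The last integral vanishes because $a\cdot\mu(H)=a'\cdot\mu(H)=1$. This is a contradiction. □

**Lemma 2.** *Under (L), suppose that $H_n\in\mathcal H$ are not Dupin hyperplanes and $d(H_n)\to0$. Then $\limsup\phi(H_n)>\phi_0$.*

**Proof.** We show that, along a subsequence, the conditional distributions converge to the distribution on an entire facet of the support. Truncating that facet then lowers the variance. Constants $C$ depend only on $f$, and domination is always supplied by the exponential bound in (F1).

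*Step 1: reduction to the plane.* Put $c_n=\mu(H_n)$, and let $b_n$ be the unit normal of $H_n$ pointing to its heavier side. Choose $H_n'\ni c_n$ with $d(H_n')<d(H_n)$. Choose a unit vector $v_n\perp b_n$ such that the normal of $H_n'$ lies in the span of $v_n$ and $b_n$.

Apply (F1) to the density of $(v_n\cdot(X-c_n),\,b_n\cdot(X-c_n))$. This gives a planar convex body $K_n$, with radial function $\rho_n(\theta)$ and with $0$ in its interior. By polar coordinates, the area of $K_n$ in any sector at $0$ equals the probability of that sector. So $K_n$ has area $1$, and its part $K_n^-$ below the horizontal axis has area $d(H_n)$. Since $c_n$ is the conditional mean,

$$\rho_n(0)^2=\rho_n(\pi)^2=\int_{H_n}|v_n\cdot(y-c_n)|\,f(y)\,dy=:\ell_n^2.$$

Each $\rho_n(\theta)^2$ is at most twice the integral of $|y-c_n|f$ over a hyperplane. Hence $\rho_n^2\le C(1+|c_n|)$.

Let $w_n(z)$ be the length of the horizontal chord of $K_n$ at height $z$, and let $-h_n$ be the lowest height in $K_n$. We claim that

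$$w_n(z)<2\ell_n\qquad\text{for all }z\ge h_n. \tag{1}$$

Otherwise $K_n$ contains a parallelogram with base $[-\ell_n,\ell_n]\times\{0\}$ and height at least $h_n$. After a horizontal shear it is a rectangle. Its base is a full chord, so convexity forces $K_n^-$ to lie between the lines through its vertical sides. Thus $-K_n^-$ lies in the rectangle, and hence in $K_n$. The set $K_n^-\cup(-K_n^-)$ is centrally symmetric and has area $2d(H_n)$. So every line through $0$ leaves area at least $d(H_n)$ on each side. This contradicts the choice of $H_n'$ and proves (1).

*Step 2: compactness.* Concavity of $w_n$ gives $w_n(z)\le2w_n(0)=4\ell_n$ for $0\le z\le h_n$. Together with (1), this bounds the area above the axis, so $1/2\le4\ell_n\max\rho_n$.

Let $m_n=\int_{H_n}f$. Since $m_n|c_n|\le\int_{H_n}|y|f$, we have $\ell_n^2\le2\int_{H_n}|y|f$. Two applications of the Cauchy–Schwarz inequality now give

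$$1\le C\ell_n^2(1+|c_n|)\le C\int_{H_n}(|y|+|y|^2)f\le C\,m_n^{1/2}.$$

So $m_n$ is bounded below, and hence $c_n$ is bounded. It follows that $\ell_n$ is bounded below and that the $K_n$ are uniformly bounded. An inscribed triangle shows that $h_n\ell_n\le d(H_n)$, so $h_n\to0$.

Pass to a subsequence along which $c_n,b_n,v_n,\ell_n$ converge to $c,b,v,\ell$, with $\ell>0$, and $K_n\to K$ in the Hausdorff metric. The convex set $K$ has area $1$, contains $0$, and lies in the closed upper half-plane.

A compact horizontal segment in the interior of $K$ lies in $K_n$ for large $n$, so by (1) its length is at most $2\ell$. By shrinking toward an interior point, we see that the chord of $K$ at height $0$ also has length at most $2\ell$.

*Step 3: the limit distribution.* Put $H=H(c,b)$. Since $d(H_n)\to0$, the set $\Omega$ lies in $H^+=\{y:b\cdot(y-c)>0\}$. Let $\bar f$ be the upper semicontinuous version of $f$, which is also log-concave.

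Choose isometries $T_n$ converging to the identity, with $T_nc=c_n$, whose linear parts send $v,b$ to $v_n,b_n$. On $H$ put $f_n=f\circ T_n$ and $s(y)=v\cdot(y-c)$, with positive and negative parts $s_\pm$. Then $\limsup f_n\le\bar f$, so

$$\ell^2=\lim 2\int_Hs_\pm f_n\le2\int_Hs_\pm\bar f=:\rho_\pm^2. \tag{2}$$

In particular, the convex set $F=H\cap\{\bar f>0\}$ has nonempty interior $F^\circ$ relative to $H$. We claim that

$$f(y')\to\bar f(y)\qquad\text{as }y'\to y\in F^\circ,\ y'\in H^+. \tag{$*$}$$

Indeed, take a pyramid with apex in $\Omega$ whose base is a small simplex around $y$ in $F^\circ$. It contains a half-ball around $y$, and $\bar f\ge a_0>0$ on it. Write $y'=(1-\varepsilon)y+\varepsilon y''$, with $y''$ in the pyramid and $\varepsilon\to0$. Then $f(y')=\bar f(y')\ge\bar f(y)^{1-\varepsilon}a_0^{\varepsilon}$. Upper semicontinuity gives the opposite bound, which proves $(*)$.

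Let $E$ be the orthogonal complement of $v$ and $b$. Since $f$ is lower semicontinuous, Fatou's lemma gives, for $0<\theta<\pi$,

$$\liminf_n\rho_n(\theta)^2\ge2\int_0^\infty\!\!\int_E r\,f(c+r\cos\theta\,v+r\sin\theta\,b+e)\,de\,dr=:\rho(\theta)^2.$$

So $K$ contains $\rho(\theta)(\cos\theta,\sin\theta)$. By $(*)$ and Fatou's lemma again, $\liminf_{\theta\downarrow0}\rho(\theta)\ge\rho_+$ and $\liminf_{\theta\uparrow\pi}\rho(\theta)\ge\rho_-$. Thus $K$ contains $(\rho_+,0)$ and $(-\rho_-,0)$. Step 2 gives $\rho_++\rho_-\le2\ell$, so equality holds in (2) for both signs.

Consequently $\int_H|s|(f_n-\bar f)\to0$. Dominated convergence gives $\int_H|s|(f_n-\bar f)_+\to0$, and therefore $\int_H|s||f_n-\bar f|\to0$. Along a further subsequence, $f_n\to\bar f$ almost everywhere on $H$.

Let $W$ have density proportional to $\bar f$ on $H$. Dominated convergence shows that $W$ has mean $c$ and that $\phi(H_n)\to V:=\mathrm E|W-c|^2$.

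*Step 4: truncation.* The variable $|W-c|^2$ is not almost surely constant, so it exceeds $V$ with positive probability. The exterior of a ball is a countable union of tangent open halfspaces. Hence there is a unit vector $u\perp b$ such that

$$\lambda(y)=\sqrt V-u\cdot(y-c)$$

satisfies $P(\lambda(W)<0)>0$. Also $P(\lambda(W)>0)>0$, since $\mathrm E\lambda(W)>0$.

Conditioning on $\lambda(W)>0$ removes, up to a null set, only points with $|y-c|^2>V$. So the conditioned variable has total variance $V'<V$.

Consider the hyperplanes $H^\varepsilon=\{y+\varepsilon\lambda(y)b:y\in H\}$. By $(*)$, upper semicontinuity, and $\Omega\subset H^+$,

$$f(y+\varepsilon\lambda(y)b)\to\bar f(y)\,1_{\{\lambda(y)>0\}}\qquad(\varepsilon\downarrow0)$$

for almost every $y\in H$. Hence $H^\varepsilon\in\mathcal H$ for small $\varepsilon$, and $\phi(H^\varepsilon)\to V'$. Therefore $\phi_0\le V'<V$. □

**Proof of Theorem 2.** We begin with (b). Suppose that $\phi(H_n)\to\phi_0$. Since $\phi_0$ is not attained and each $\mathcal H_\delta$ is compact, $d(H_n)\to0$. By Lemma 1 or Lemma 2, there is therefore $\tau_1>\phi_0$ such that every $H$ with $\phi(H)<\tau_1$ is a Dupin hyperplane and has $d(H)<1/2$.

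Fix $\tau\in(\phi_0,\tau_1)$ and consider the problem

$$\text{maximize } d(H)\quad\text{subject to }\phi(H)\le\tau.$$

The feasible set is nonempty, and its intersection with each $\mathcal H_\delta$ is compact. So there is a maximizer $H_\tau$, with value $\delta(\tau)\in(0,1/2)$.

Every $H$ with $d(H)\ge\delta(\tau)$ has $\phi(H)\ge\tau$. Otherwise a small translation of $H$ toward its heavier side would be feasible and would have $d>\delta(\tau)$. In particular $\phi(H_\tau)=\tau$.

Put $x_\tau=\mu(H_\tau)$. Since $H_\tau$ is a Dupin hyperplane, every hyperplane through $x_\tau$ has $d\ge\delta(\tau)$, and hence $\phi\ge\tau$. Thus $H_\tau$ is principal for $x_\tau$, and $x_\tau$ is a POP with $\phi^*(x_\tau)=\tau$.

Any $x$ with $\phi^*(x)\le\tau$ lies on a feasible hyperplane, so $D(x)\le\delta(\tau)=D(x_\tau)$. Finally, the minimum of $\phi^*$ on any compact subset of $\Omega$ exceeds $\phi_0$, so $x_\tau$ leaves that subset as $\tau\downarrow\phi_0$.

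(a) If $\phi_0$ is attained at $H$, then $\mu(H)$ is a POP. Otherwise (b) applies.

Under (T), given $x_0$, let $\delta>0$ be the least of $\delta_0$, $D(x_0)$ and $\min_{\mathcal H_{\delta_0}}D\circ\mu$. Put $K=\{D\ge\delta\}$. A hyperplane $H$ that meets $K$ has $d(H)\ge\delta$. If $d(H)<\delta_0$, Lemma 1 gives $\mu(H)\in K$. If $d(H)\ge\delta_0$, the choice of $\delta$ gives the same conclusion. So Theorem 1 applies to $K$.

(c) The function $\delta(\tau)$ is nondecreasing, so all maximizers for $\tau\in J$ lie in the compact set $\mathcal H_{\delta(\min J)}$. For analytic sections, the restrictions of $G,\mu,\phi$ to this set are definable in $\mathbb R_{\rm an}$.

By (F2), we can choose $\tau\mapsto H_\tau$ definably, and then $\tau\mapsto x_\tau$ is $C^1$ off a finite set. This map is injective, because $\phi^*(x_\tau)=\tau$. The zero set of its derivative is definable and contains no interval, so it is finite. On each remaining interval, reparameterization by arc length gives a $C^1$ PCOP.

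For definable sections, the same argument applies on all of $(\phi_0,\tau_1)$. We take the interval adjacent to $\phi_0$. □

**Proof of Corollary 1.** A nonempty closed convex set containing no line has an exposed point $z$ (Rockafellar 1970, Section 18). Translate the exposing hyperplane slightly into the support. The diameter of the section tends to zero with the translation. Otherwise convexity would give points of the support at a fixed positive distance from $z$ converging to the exposing hyperplane. So $\phi_0=0$, which is not attained, and Theorem 2(b) applies.

For a polytope, triangulating the sections and caps shows that $G,\mu,\phi$ are semialgebraic. So Theorem 2(c) applies. □

**Proof of Theorem 3.** For a unit vector $b$ and $u\in(0,1)$, let $H_{b,u}=\{b\cdot y=t\}$, where $t$ is determined by $G(b,t)=u$. This hyperplane depends continuously on $(b,u)$.

For a compact interval $J\subset(0,1)$, the convex hull $C_J$ of $\{\mu(H_{b,u}):b\in S^{p-1},\,u\in J\}$ is a compact subset of $\Omega$. Define

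$$T(u,x)=\mu(H_{b(x),u}).$$

If $T(u,x)=x$, then $H_{b(x),u}$ contains $x$, so it is the principal hyperplane of $x$. Hence $T(u,x)=x$ if and only if $x\in\Gamma(X)$ and $U(x)=u$. It follows that $\Gamma(X)\cap U^{-1}(J)$ is a compact subset of $C_J$. By (F3), it contains a continuum (a compact connected set) that $U$ maps onto $J$.

Such a continuum has a subcontinuum mapped onto any given $[u_1,u_2]\subset J$. Otherwise, by the cut wire theorem (Nadler 1992, Theorem 5.2), its part over $[u_1,u_2]$ would split into two disjoint compact sets containing the fibers over $u_1$ and $u_2$, respectively. Adjoining the parts where $U\le u_1$ and $U\ge u_2$ would then disconnect it.

Put $J_k=[1/k,1-1/k]$. Let $E_n$ be the set of POPs $x$ with $U(x)=1/2$ such that, for each $3\le k\le n$, the point $x$ lies in a continuum of POPs mapped onto $J_k$. Taking successive subcontinua shows that $E_n$ is nonempty. It is compact, because Hausdorff limits of continua are continua. The $E_n$ decrease, so they have a common point. The union of the corresponding continua through that point is the required connected set $\Sigma$.

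Suppose that the sections are analytic. Any two points of $\Sigma$ lie in one continuum of POPs, and hence in one component of $\Gamma(X)\cap\Pi$ for some polytope $\Pi\subset\Omega$. This set is definable in $\mathbb R_{\rm an}$, since the hyperplanes meeting $\Pi$ form a compact set. By (F2), the two points are joined in $\Gamma(X)$ by a path with piecewise monotone coordinates, which has finite length.

Choose $z_k\in\Sigma$, $k\in\mathbb Z$, with $U(z_k)\to0$ as $k\to-\infty$ and $U(z_k)\to1$ as $k\to\infty$. Join consecutive points by such paths and parameterize by arc length. □

**Proof of Corollary 2.** Suppose that $|Y|\le M$. We have $\nabla\log f(y)=(\mathrm E[Y\mid X=y]-y)/\sigma^2$. Hence $y\cdot\nabla\log f(y)\le(M|y|-|y|^2)/\sigma^2$, and (T) follows.

Let $Y^\perp=Y-(b\cdot Y)b$. Let $\mathrm E_{b,t}$ denote expectation after reweighting the distribution of $Y$ by $\exp(-(b\cdot Y-t)^2/2\sigma^2)$. For $H=\{b\cdot y=t\}$,

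$$\mu(H)=tb+\mathrm E_{b,t}Y^\perp,\qquad \phi(H)=(p-1)\sigma^2+\mathrm E_{b,t}\big|Y^\perp-\mathrm E_{b,t}Y^\perp\big|^2. \tag{3}$$

Also $G(b,t)=\mathrm E\,\Phi((b\cdot Y-t)/\sigma)$, where $\Phi$ is the standard normal distribution function. These functions are analytic because $Y$ is bounded. By (F2), they are definable when $Y$ takes finitely many values.

If $Y$ is concentrated on a line, (3) shows that this line is a PCOP. Otherwise $\phi(H)>(p-1)\sigma^2$ for all $H$. For almost every $b$, the function $b\cdot y$ has a unique maximizer on the support of $Y$. For such $b$, the reweighted distribution concentrates at that maximizer as $t\to\infty$. Thus $\phi_0=(p-1)\sigma^2$ is not attained, and Theorem 2(c) gives the curves.

In this second case, choose finitely many such directions $b_j$ with $\max_jb_j\cdot x\ge|x|/2$ for all $x$. They show that $\phi^*(x)\to\phi_0<\phi^*(0)$ as $|x|\to\infty$. So for large $r$, no principal hyperplane of a point on the sphere $|x|=r$ contains $0$.

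If principal directions were unique, $b(x)\cdot x$ would have constant sign on this sphere, which we may take to be positive. The continuous map $x\mapsto-rb(x)$ of the ball $|x|\le r$ would then have no fixed point. This contradicts Brouwer's theorem. □

**Proof of Theorem 4.** Write points of the plane as $(x,y)$. Normalizing constants play no role and are omitted. Let $q(y)=\exp(-1/(1-y^2))$ for $|y|<1$, and $q(y)=0$ otherwise. For small $\gamma>0$ put

$$f^0(x,y)=q(y)\,\frac{2+y^2\sin\gamma x}{\cosh\gamma x}.$$

The final density $f$ will be smooth and satisfy $f^0/2\le f\le2f^0$. This gives (C) and finite moments.

For the line $x=t+sy$, put $M_k(t,s)=\int y^kf(t+sy,y)\,dy$. The height of its conditional mean and its total variance are

$$c=M_1/M_0,\qquad \phi=(1+s^2)(M_2/M_0-c^2).$$

A superscript $0$ refers to $f^0$. The operator $N_y=\partial_s-y\partial_t$ differentiates along the lines through a fixed point of height $y$. Put $Z=\phi_s-c\phi_t$, the derivative of $\phi$ under rotation about the conditional mean.

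*Step 1: nearly horizontal lines are not principal.* Let $S\ge2$ and $\gamma\le1/S$. Take a line meeting the open strip that is horizontal or has $|s|\ge S$.

From any of its points in the open strip, move along it toward $y=0$ over an $x$-interval of length $S/2$. If the line is horizontal, move in either direction. The height changes by at most $1/2$, so $q$ stays above $e^{-1/3}$ times its initial value. The other factors of $f$ change by bounded ratios.

Hence the conditional density of the first coordinate is at most $C/S$, where $C$ is an absolute constant. Its variance is then at least $S^2/(12C^2)$. Fix $S$ so that this exceeds $1$. Vertical lines have $\phi\le1$, so principal lines have $|s|<S$.

*Step 2: the unperturbed density.* For $|s|\le S$ we have $\phi^0(t,s)=(1+s^2)V(\gamma t,\gamma s)$, where $V$ does not depend on $\gamma$. On $\mathbb R\times[-1,1]$, the function $V$ is bounded away from zero and has bounded derivatives. This holds because each derivative of $1/\cosh$ is bounded by a multiple of $1/\cosh$. Thus, for small $\gamma$,

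$$N_y^2\phi^0=2V+O(\gamma)\ge c_1>0\qquad(t\in\mathbb R,\ |s|\le S,\ |y|\le1). \tag{4}$$

The function $\phi^0$ is even in $s$, and $c^0$ is odd in $s$. Let $v_k=\int y^kq/\int q$. At $(t,s)=(0,0)$, differentiation gives

$$\omega:=\phi^0_{ss}=2v_2+O(\gamma^2),\qquad \beta:=\phi^0_t=\tfrac\gamma2(v_4-v_2^2)>0,\qquad \zeta:=c^0_s=\tfrac\gamma2v_4>0.$$

Fix $\gamma$ so small that (4) holds and $\kappa:=\omega-\beta\zeta>0$. Then $\kappa<\omega$ and

$$Z^0(t,s)=\kappa s+O(t^2+s^2).$$

*Step 3: the perturbation.* Choose an even smooth function $a\ge0$, compactly supported in $\sqrt{v_2}<|y|<1$, such that

$$A(y)=\frac{(y^2-v_2)a(y)}{M_0^0(0,0)}\ge0\qquad\text{satisfies}\qquad\int y^2A=\kappa.$$

Fix $\theta\in(1,\omega/\kappa)$. Choose $h\in C_c^\infty(\mathbb R)$ with $h'(u)=-u+u^2$ near $0$ and $\min h''>-\theta$. To obtain $h''$, multiply $2u-1$ by a cutoff with very small support. Then add small multiples of three fixed bumps away from $0$, so that the integrals over both half-lines and the first moment vanish.

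Take $k\in C_c^\infty(\mathbb R)$ with $k'=1$ near $0$, and put $h_\lambda=h+\lambda k$. There is $\lambda_0>0$ such that $h_\lambda''\ge-\theta$ for $|\lambda|\le\lambda_0$. Define

$$f(x,y)=f^0(x,y)+\eta^2a(y)\,h_\lambda\big(x\operatorname{sgn}(y)/\eta\big).$$

For small $\eta>0$, this function is smooth and lies between $f^0/2$ and $2f^0$. The estimates below are uniform in $|\lambda|\le\lambda_0$.

We have $M_j=M_j^0+\eta^2I_j(t/\eta,s/\eta)$, where

$$I_j(\xi,\nu)=\int y^ja(y)\,h_\lambda\big((\xi+\nu y)\operatorname{sgn}y\big)\,dy.$$

All derivatives of $I_j$ are bounded. They tend to zero as $|\xi|+|\nu|\to\infty$, because the measure of the support of the integrand does.

For $|s|\le S$ the perturbation affects only a bounded range of $t$. By the chain rule, the first derivatives of $\phi-\phi^0$ are $O(\eta)$, and

$$|\nabla^2(\phi-\phi^0)(t,s)|\le C\max_{j\le2}|(\nabla^2I_j)(t/\eta,s/\eta)|+O(\eta). \tag{5}$$

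Moreover, with all derivatives on compact sets of $(\xi,\nu)$, we have $(c-c^0)(\eta\xi,\eta\nu)=O(\eta^2)$ and

$$\eta^{-2}(\phi-\phi^0)(\eta\xi,\eta\nu)\to\Psi(\xi,\nu):=\int A(y)\,h_\lambda\big((\xi+\nu y)\operatorname{sgn}y\big)\,dy. \tag{6}$$

Note that $\Psi_{\nu\nu}\ge-\theta\kappa$.

*Step 4: uniqueness of principal directions.* We claim that, for small $\eta$ and all $|s|\le S$, $|y|\le1$, the equation $N_y\phi=0$ implies $N_y^2\phi>0$.

Suppose that this fails along a sequence $\eta\to0$. By (4) and (5), the offending points have $(t,s)=O(\eta)$. Then $0=N_y\phi=-y\beta+O(\eta)$, so $y\to0$. By (6),

$$N_y^2\phi=\omega+\Psi_{\nu\nu}+o(1)\ge\omega-\theta\kappa+o(1)>0,$$

which is a contradiction.

So for each $(x,y)$ in the closed strip, every critical point of $s\mapsto\phi(x-sy,s)$ on $[-S,S]$ is a strict local minimum. There is therefore at most one. By Step 1 there is exactly one, and it gives the unique principal direction. In particular, the POPs are exactly the conditional means of the lines with $|s|<S$ and $Z(t,s)=0$.

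*Step 5: an isolated zero.* By (6), $\eta^{-1}Z(\eta\xi,\eta\nu)\to\kappa\nu+\Psi_\nu$ in $C^2$ on compact sets. On a small closed disc $\Delta$ centered at $0$ we may use $h_\lambda'(u)=\lambda-u+u^2$. Since $A$ is even and $\int y^2A=\kappa$,

$$\kappa\nu+\Psi_\nu=(\lambda+\xi^2)\int|y|A+\nu^2\int|y|^3A\qquad\text{on }\Delta.$$

Fix a sufficiently small $\eta$. For every $\lambda$, the rescaled $Z$ is then strictly convex on $\Delta$ and has an interior minimum. The minimum value is continuous in $\lambda$, negative at $-\lambda_0$ and positive at $\lambda_0$. Choose $\lambda$ so that it is zero. Then $Z$ has an isolated zero, and the mean $z_0$ of the corresponding line is a POP.

If POPs $z_j$ converge to $z_0$, uniqueness and continuity imply that their principal lines converge to that of $z_0$. These lines are zeros of $Z$, so they eventually coincide with that line. Hence $z_j=z_0$ for large $j$. □

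**Proof of Theorem 5.** We again omit normalizing constants, and we indicate the density by a subscript. Let $B_r$ be the closed disc of radius $r$ centered at $0$, and put

$$\|g\|_r=\sup\Big\{\int_\ell(1+|y|^2)|g| :\ \ell\text{ is a line meeting }B_r\Big\}.$$

Among positive densities satisfying (C), having no POP in $B_r$ is stable under perturbations with small $\|\cdot\|_r$. Indeed, as this norm tends to zero, $\mu$ and $\phi$ converge uniformly on the compact set of lines meeting $B_r$. So a limit of POPs is a POP.

*Claim.* Let $f$ be a normal density plus a nonnegative function in $C_c^\infty$, with no POP in $B_{2r}$. For every $\varepsilon>0$ there is a nonnegative $g\in C_c^\infty$, supported outside $B_{4r}$, such that $\|g\|_r<\varepsilon$, $\int(1+|y|^2)g<\varepsilon$, and $f+g$ has no POP in $B_{4r}$.

*Construction.* Let $E=\{2r\le|x|\le4r\}$ and let $R$ be large. On the circle of radius $R$, take the two arcs of length $1$ centered at $(R,0)$ and $(0,R)$. Each $x\in E$ has a coordinate of absolute value at least $\sqrt2\,r$. So for one of the two arcs, every line joining $x$ to that arc stays at distance at least $5r/4$ from the origin.

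Cover $E$ by finitely many discs of radius $\alpha<1$ with centers $x_i\in E$. Choose distinct points $z_i$ on the corresponding arcs. Let $e_i$ be the unit vector from $z_i$ toward $x_i$, and let $e_i^\perp$ be a unit normal to it. Take a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-1,1]^2$ and supported in $[-2,2]^2$. Put

$$g_R=\sum_ig_i,\qquad g_i(y)=\frac J\rho\,\chi\Big(\frac{e_i\cdot(y-z_i)}\rho,\ \frac{e_i^\perp\cdot(y-z_i)}{\alpha\rho}\Big).$$

Given $R$, we choose $J$ large, then $\alpha$ small, then $\rho$ small. A line through two of the $z_i$ stays at distance at least $R/2$ from the origin. So for small $\rho$, each line meeting $B_{4r}$ meets the support of at most one $g_i$. We can arrange the following three properties.

1. *$\phi^*_{f+g_R}<1/R$ on $E$.* If $x\in E$ and $|x-x_i|\le\alpha$, then $g_i$ has integral at least $2J$ on the line through $x$ and $z_i$. The conditional second moment about $z_i$ is at most $9\rho^2+CR^2/J$, where $C$ depends only on $f$ and $r$.

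2. *Both norms of $g_R$ in the Claim are less than $\varepsilon$.* A line meeting $B_r$ and the support of $g_i$ makes an angle with $e_i$ that is bounded below in terms of $r$ and $R$. So $\|g_R\|_r\le C(r,R)J\alpha$. Also $\int g_i\le16J\alpha\rho$.

3. *From every point of $B_{4r}$, the directions of the lines meeting the support of $g_R$ have measure less than $1/R$.* This holds for small $\rho$.

*Verification.* Suppose that, along a sequence $R\to\infty$, the function $f+g_R$ has a POP $x_R\in B_{4r}$, which is the mean of a principal line $\ell_R$. We may assume that $x_R\to x$ and $\ell_R\to\ell$. Property 3 gives

$$\limsup\phi_{f+g_R}(\ell_R)\le\phi_f^*(x).$$

On the support of $g_R$ we have $|y-x_R|\ge R/2$. Hence $\frac{R^2}4\int_{\ell_R}g_R\le C\int_{\ell_R}(f+g_R)$. It follows that $\int_{\ell_R}g_R=O(R^{-2})$ and $\int_{\ell_R}|y|g_R=O(R^{-1})$. Therefore

$$x=\mu_f(\ell),\qquad \liminf\phi_{f+g_R}(\ell_R)\ge\phi_f(\ell)>0.$$

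Thus $x$ is a POP of $f$, so $|x|>2r$ and $x_R\in E$ for large $R$. Property 1 now contradicts the positive lower limit. So $g=g_R$ proves the Claim when $R$ is large.

*Iteration.* Let $f_0$ be the normal density with mean $(0,3)$ and covariance $\operatorname{diag}(2,1)$. Its POPs form its first principal axis (Delicado 1998, Corollary 1), which misses $B_2$.

Put $r_n=2^n$. Given $f_n$ with no POP in $B_{2r_n}$, choose $\epsilon_n>0$ such that perturbations with $\|\cdot\|_{r_n}\le\epsilon_n$ create no POP in $B_{r_n}$. Apply the Claim with $r=r_n$ and $\varepsilon=2^{-n-1}\min(1,\epsilon_0,\dots,\epsilon_n)$ to obtain $f_{n+1}$.

The limit $f=\lim f_n$ is a locally finite sum, so it is smooth and positive, and $\int(1+|y|^2)f<\infty$. The sequence converges in every $\|\cdot\|_r$, which gives (C). Finally, $\|f-f_n\|_{r_n}\le\epsilon_n$ for all $n$, so $f$ has no POP in any $B_{r_n}$. □
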